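\documentclass{article}

\usepackage[letterpaper,margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\ind}{\mathbf 1}

\title{The sharp price of releasing Type~I error budget\\ from a test of a simple null}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A test that is augmented with secondary diagnostics has to run at a smaller level. Raising its critical value can be very costly. For the Kolmogorov--Smirnov test, however small the reduction, there is an alternative at which the power falls from one to at most the new level. We determine the worst-case loss when the level is reduced in the best possible way.

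For a simple null in a Gaussian shift model of any dimension, every test of size \(\alpha\) and power function \(\pi\) can be replaced by a possibly randomized test of size \(b<\alpha\) whose power is at least \(\Phi(\Phi^{-1}(\pi)-z_b+z_\alpha)\) at all alternatives simultaneously. Here \(z_a=\Phi^{-1}(1-a)\). This is the loss of the one-sided \(z\)-test, so the bound is sharp. In this model the \(z\)-test sample-size formula also bounds the cost of the reduction for every set of alternatives. For \(\alpha\le0.15\), the test can be refined into a single randomized \(p\)-value that meets the power bound at all smaller levels, wherever that bound is at least \(1/2\).

For i.i.d.\ observations and a simple null, we prove the power bound asymptotically, uniformly over all alternative distributions, using \(o(n)\) additional observations. The primary test must be nonrandomized, and no single observation may decide its outcome under the null. The classical goodness-of-fit tests satisfy this condition, and it cannot be omitted. The new procedure applies the original test, with its original critical value, to an adaptively thinned sample.
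\end{abstract}

\section{Introduction}

Suppose that a standard normal null is tested with the Kolmogorov--Smirnov (KS) statistic, and that the level is lowered from \(0.05\) to \(0.049625\) to make room for further diagnostics. Choose a number \(a\) strictly between the two exact critical values. Let the data be standard normal, except that values below \(\Phi^{-1}(a)\) are recorded as \(\Phi^{-1}(a)\). The KS distance is at least \(a\), so the original test always rejects. It is also at most the larger of \(a\) and the distance of the uncensored sample. The test at the lower level therefore rejects with probability at most \(0.049625\). The same collapse occurs for every sample size and every reduction of the level.

These levels come from Guchenko \cite{guchenko}, who proposes to keep an established primary test and to move a small part of its Type~I error budget to secondary statistics. His simulations show large gains against scale alternatives and very small losses against normal location alternatives. The example shows that a small budget does not by itself protect the primary test. We ask whether the budget can be released in a way that protects it at every alternative, and what the best such guarantee is.

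One answer is to keep each rejection with probability \(b/\alpha\), where \(\alpha\) is the old level and \(b\) the new one. This multiplies the power by \(b/\alpha\) and makes the test inconsistent. The one-sided \(z\)-test behaves much better. Its power \(\pi\) becomes
\begin{equation}
\label{eq:G}
G_\delta(\pi)=\Phi\bigl(\Phi^{-1}(\pi)-\delta\bigr),
\qquad \delta=z_b-z_\alpha,\qquad z_a=\Phi^{-1}(1-a).
\end{equation}
By the Neyman--Pearson lemma, no general guarantee can exceed \eqref{eq:G}.

Our main result is that \eqref{eq:G} is attainable for every test of a simple null in a Gaussian shift model, at all alternatives at once. The test need not come with a statistic, a monotone likelihood ratio, or a convex acceptance region. The difficulty is that the rejections which are cheapest to give up differ from one alternative to another. Moreover, the bound must be an equality at the null, so there is no slack at nearby alternatives.

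Gaussian isoperimetry \cite{borell,sudakov} suggests enlarging the acceptance region by distance \(\delta\). This lowers the size enough, but it can remove almost all the power. We instead reveal the observation gradually and displace it by a drift that cannot see the future. A drift of energy \(\delta^2\) lowers no rejection probability below \eqref{eq:G}, whatever the true mean. A suitable drift of that energy attains \eqref{eq:G} exactly under the null. For i.i.d.\ data, the drift is replaced by discarding a vanishing fraction of the observations.

The closest statistical work concerns power enhancement. Fan, Liao and Yao \cite{fan} add a component of vanishing size to a given test, and Kock and Preinerstorfer \cite{kock} study when this is possible. There the released budget tends to zero, while here it is fixed and need not be small. Janssen \cite{janssen} shows that a goodness-of-fit test has high local power in only finitely many directions, which explains why augmentation is needed. Pinelis \cite{pinelis} gives exact bounds on the power of Gaussian tests with symmetric convex acceptance regions. The dependence of minimax sample size on the two error probabilities is known up to constants for particular classes of alternatives \cite{diakonikolas,kim}. Our Gaussian bound has the exact constant, holds for every class, and concerns the entire power function.

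The proofs draw on several earlier ideas. The conditional probability of a Gaussian event along a Brownian path is used in stochastic proofs of isoperimetric inequalities \cite{barthe}, and Eldan \cite{eldan} compares it with the half-space case through a time change. Our Lemma~\ref{lem:score} is a form of that comparison. Changing the probability of an event by online modification of its input is the subject of computational concentration of measure \cite{etesami}. The limit on what an adapted drift can achieve is the principle behind adaptive composition in Gaussian differential privacy \cite{dong,smith}. The growth of power with sample size at a \emph{fixed} level follows directly from Birnbaum's complete class theorem \cite{birnbaum,matthes} and Ehrhard's inequality \cite{ehrhard}, and we claim no novelty for that step.

The contribution is the simultaneous change of level. Section~\ref{sec:gauss} establishes it exactly in the Gaussian model and derives a \(p\)-value version. Section~\ref{sec:iid} establishes it asymptotically for i.i.d.\ observations and tests without a decisive observation, with no restriction on the alternative. Section~\ref{sec:numbers} evaluates the bounds. Full proofs are in Appendix~\ref{app}.

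\section{Releasing budget in a Gaussian shift model}
\label{sec:gauss}

\subsection{Formal setup}

We observe independent variables \(Z_j\sim\mathcal N(h_j,1)\), \(j\ge1\), where \(h\in\ell^2\), and test \(h=0\). Finite-dimensional models are included by integrating out the unused coordinates. This is the local limit of a goodness-of-fit problem with a simple null. Multiplying the sample size by \(t\) replaces \(h\) by \(\sqrt t\,h\).

A test is a measurable function \(\phi(Z)\in[0,1]\), the probability of rejection. Its power function is \(\pi_\phi(h)=\E_h\phi\), and its size is \(\pi_\phi(0)\). For a test of size \(\alpha\in(0,1)\), put
\[
d_\phi(h)=\Phi^{-1}\bigl(\pi_\phi(h)\bigr)+z_\alpha .
\]
This is the mean at which a one-sided \(z\)-test of the same size has the same power. It is finite, and \(d_\phi(0)=0\).

We extend \eqref{eq:G} by \(G_\delta(0)=0\) and \(G_\delta(1)=1\). For \(\delta\ge0\) the map \(G_\delta\) is continuous, increasing and convex, and \(G_\delta\circ G_{\delta'}=G_{\delta+\delta'}\).

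\subsection{The release theorem}

\begin{theorem}[Release at the \(z\)-test price]
\label{thm:gauss}
In the Gaussian shift model, let \(\phi\) be any test of size \(\alpha\in(0,1)\), and let \(0<b\le\alpha\). There is a test \(\psi\) of size exactly \(b\) such that
\begin{equation}
\label{eq:main}
\pi_\psi(\sqrt t\,h)\ \ge\ \Phi\bigl(\sqrt t\,d_\phi(h)-z_b\bigr)
\qquad\text{for all }h\in\ell^2\text{ and }t\ge1 .
\end{equation}
In particular, \(\pi_\psi\ge G_\delta(\pi_\phi)\) everywhere, with \(\delta=z_b-z_\alpha\). If \(\phi=\ind\{Z_1>z_\alpha\}\) and \(h=(h_1,0,0,\ldots)\) with \(h_1>0\), no test of level \(b\) exceeds the right side of \eqref{eq:main}.
\end{theorem}

\paragraph{Proof idea.}
Write the observation as the endpoint of a Brownian motion \(W\). Every event of probability \(\alpha\) has the form \(\{N>z_\alpha\}\), where \(N=\int u\,dW\) and \(\int\|u\|^2ds=1\). Displacing the path by the drift \(-\delta u\) moves this threshold to \(z_\alpha+\delta\) under the null. Under every alternative, the displaced and undisplaced paths are exactly as distinguishable as \(\mathcal N(0,1)\) and \(\mathcal N(\delta,1)\). This gives the case \(t=1\). Passing to a dominating test with convex \(d_\psi\) gives all \(t\ge1\). See Appendix~\ref{app:gauss}.

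\medskip

At \(t=1\), sharpness is not peculiar to directional tests. The chi-square test in dimension \(k\) maximizes average power over each sphere centered at zero. At \(\|h\|^2=s\sqrt{2k}\) its power at level \(a\) tends to \(\Phi(s-z_a)\) as \(k\to\infty\). Thus an omnibus test may also have to pay the full price.

\subsection{Consequences for augmentation and sample size}

For \(\Theta\subseteq\ell^2\), let \(n^*(\alpha,\beta;\Theta)\) be the infimum of those \(n>0\) for which some test of level \(\alpha\) has power at least \(1-\beta\) throughout \(\sqrt n\,\Theta\).

\begin{corollary}[Cost of an allocation]
\label{cor:cost}
The following statements hold in the Gaussian shift model.
\begin{enumerate}
\item If \(0<b<\alpha\le1/2\) and \(\delta=z_b-z_\alpha\), then
\[
\sup_{\phi:\,\pi_\phi(0)=\alpha}\ \inf_{\psi:\,\pi_\psi(0)\le b}\ \sup_{h}\
\{\pi_\phi(h)-\pi_\psi(h)\}=2\Phi(\delta/2)-1 .
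\]
\item Let \(\phi_0,\ldots,\phi_L\) have size \(\alpha\in(0,1)\), and let the positive budgets \(b_0,\ldots,b_L\) sum to \(\alpha\). One test of level \(\alpha\) has power at least \(\max_r\Phi(\sqrt t\,d_{\phi_r}(h)-z_{b_r})\) at \(\sqrt t\,h\), for all \(h\) and \(t\ge1\).
\item If \(0<b\le\alpha\), \(0<\beta'\le\beta\) and \(\alpha+\beta<1\), then for every \(\Theta\)
\[
n^*(b,\beta';\Theta)\le
\left(\frac{z_b+z_{\beta'}}{z_\alpha+z_\beta}\right)^{2}n^*(\alpha,\beta;\Theta),
\]
with equality when \(\Theta\) is a single nonzero point.
\end{enumerate}
\end{corollary}

\begin{proof}
The maximum of \(x-G_\delta(x)\) is \(2\Phi(\delta/2)-1\), and the \(z\)-test must lose this much at the mean \(z_\alpha+\delta/2\). For the second statement, apply the theorem to each pair \((\phi_r,b_r)\) and use \(\min(1,\sum_r\psi_r)\). For the third, enlarge a given test to size exactly \(\alpha\) and take \(\sqrt t=(z_b+z_{\beta'})/(z_\alpha+z_\beta)\). The equality case is the Neyman--Pearson lemma.
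\end{proof}

With \(\alpha+\beta<1\) and
\begin{equation}
\label{eq:t}
t=\left(\frac{z_b+z_\beta}{z_\alpha+z_\beta}\right)^2,
\end{equation}
the right side of \eqref{eq:main} is at least \(\pi_\phi(h)\) whenever \(\pi_\phi(h)\ge1-\beta\). This increase in sample size therefore restores the whole power function above \(1-\beta\).

\subsection{One \texorpdfstring{\(p\)}{p}-value for all smaller levels}

The tests in Theorem~\ref{thm:gauss} need not be nested in \(b\), and they may reject samples that \(\phi\) accepts. The next result releases budget only by withdrawing rejections. A randomized \(p\)-value is a function of \(Z\) and independent auxiliary variables that is uniform on \([0,1]\) under the null.

\begin{theorem}[Refining a test into a \(p\)-value]
\label{thm:pvalue}
In the Gaussian shift model, let \(\phi\) be any test of size \(\alpha\in(0,0.15]\). There is a randomized \(p\)-value \(p\) with \(\Pr(p\le\alpha\mid Z)=\phi(Z)\) such that, for all \(h\) and \(0<b\le\alpha\),
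\begin{align}
\Pr\nolimits_h(p\le b)&\ge\Phi\bigl(d_\phi(h)-z_b\bigr)
\quad\text{whenever the right side is at least }1/2,
\label{eq:p1}\\
\Pr\nolimits_h(p\le b)&\ge\pi_\phi(h)-(z_b-z_\alpha)/\sqrt{2\pi}.
\label{eq:p2}
\end{align}
\end{theorem}

\paragraph{Proof idea.}
By separation, it suffices to show that rejections can be withdrawn cheaply against each finite mixture of alternatives. We apply Theorem~\ref{thm:gauss} to the union of \(\phi\) and the likelihood ratio test for that mixture. The union is more powerful than \(\phi\), and above power \(1/2\) greater power means a smaller price for a small release. Iterating small releases produces the nested family. See Appendix~\ref{app:pvalue}.

\medskip

The constant \(1/2\) cannot be lowered uniformly in \(\alpha\). Take \(\phi=\ind\{a<Z_1<a+w\}\) and \(h=(a,0,\ldots)\), with \(a,w>0\). The power \(x=\Phi(w)-1/2\) can be any number in \((0,1/2)\). The cheapest rejections to withdraw are those next to \(a\). As \(\delta\downarrow0\), they cost \(\delta\,\Phi'(0)\Phi'(z_\alpha)/\Phi'(a)+o(\delta)\), and \(\Phi'(z_\alpha)/\Phi'(a)\to1\) as \(a\to\infty\). For large \(a\) this exceeds the loss \(\delta\,\Phi'(\Phi^{-1}(x))+o(\delta)\) allowed by \eqref{eq:G}.

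These \(p\)-values can serve as the stage statistics in the chain of \cite{guchenko}. Conditional calibration gives stage \(r\) a threshold of at least its unconditional budget \(b_r\). The chain then has the prescribed first-rejection budgets, and its power satisfies \eqref{eq:p1} and \eqref{eq:p2} for each component test, with \(b=b_r\). The statistics do not depend on the allocation.

\section{Independent observations and arbitrary alternatives}
\label{sec:iid}

The Gaussian limit describes contiguous alternatives. It does not cover the opening example, which is not even absolutely continuous. We now allow every alternative.

\subsection{Tests without a decisive observation}

Let \(X_1,X_2,\ldots\) be i.i.d.\ with law \(P\) on a measurable space, and test \(P=P_0\). The space and \(P_0\) may depend on \(n\). Write \(\pi_\phi(P)\) for power. For a test \(\phi_n\) of \(n\) observations, define
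\[
M_i(x_1,\ldots,x_i)=\int\phi_n(x_1,\ldots,x_i,y)\,P_0^{\otimes(n-i)}(dy),
\qquad 0\le i\le n .
\]
This is the null probability of rejection after \(i\) observations have been seen. We say that the sequence \(\phi_n\) has \emph{no decisive observation} if
\begin{equation}
\label{eq:nodec}
\max_{1\le i\le n}|M_i-M_{i-1}|\longrightarrow0
\quad\text{in probability under the null.}
\end{equation}

\begin{proposition}[A sufficient condition]
\label{prop:suff}
Let \(\phi_n=\ind\{T_n>c_n\}\), where \(c_n\to c\) and \(T_n\) has a limiting null distribution with no atom at \(c\). Suppose that \(T_n-T_n'\to0\) in null probability, and that changing one observation changes \(T_n'\) by at most \(\eta_n\to0\). Then \eqref{eq:nodec} holds.
\end{proposition}

\paragraph{Proof idea.}
One observation matters only if \(T_n'\) is within \(\eta_n\) of the critical value. Doob's inequality shows that this event stays unlikely as the sample is revealed. See Appendix~\ref{app:suff}.

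\medskip

For KS, take \(\sqrt n\) times the KS distance and \(\eta_n=n^{-1/2}\). The proposition also covers \(T_n=\|n^{-1/2}\sum_ig(X_i)\|+o_p(1)\), where \(P_0\) is fixed and \(g\) is a fixed, nonzero, centered, square-integrable map into a separable Hilbert space. Indeed, if \(\eta_n\to0\) slowly, deleting the terms with \(\|g(X_i)\|>\eta_n\sqrt n/2\) changes nothing with null probability tending to one. This includes the Cram\'er--von Mises and Anderson--Darling tests, Pearson's test with fixed cells, and smooth tests of fixed order. It also includes the two-sided variance and skewness tests under a normal null.

\subsection{Release by adaptive thinning}

\begin{theorem}[Release against all alternatives]
\label{thm:iid}
Let \(\phi_n\) be nonrandomized tests of a simple null that satisfy \eqref{eq:nodec} and whose sizes tend to \(\alpha\in(0,1)\). Fix \(0<b<\alpha\), and put \(\delta=z_b-z_\alpha\). There are integers \(k_n=o(n)\) and randomized tests \(\psi_n\) of \(n+k_n\) observations, of size exactly \(b\), such that
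\[
\limsup_{n\to\infty}\ \sup_P\
\bigl\{G_\delta\bigl(\pi_{\phi_n}(P)\bigr)-\pi_{\psi_n}(P)\bigr\}\le0 .
\]
The supremum is over all probability distributions on the sample space.
\end{theorem}

The procedure is explicit. Form the scores
\[
\theta_i=\frac{M_i-M_{i-1}}{\Phi'(\Phi^{-1}(M_{i-1}))},
\qquad
v_i=\theta_i\exp\Bigl(-\tfrac12\sum_{j<i}\theta_j^2\Bigr).
\]
Stop and truncate them, as specified in the proof, to obtain scores \(w_i\) with \(|w_i|\le\varepsilon_n\) and \(\sum_iw_i^2\le1+2\varepsilon_n\), where \(\varepsilon_n\to0\). After retaining \(x_1,\ldots,x_{i-1}\), retain the next unused observation \(x\) with probability
\begin{equation}
\label{eq:thin}
\exp\bigl\{-\delta\bigl(w_i(x_1,\ldots,x_{i-1},x)+\varepsilon_n\bigr)\bigr\}.
\end{equation}
Once \(n\) observations have been retained, apply \(\phi_n\) to them.

\paragraph{Proof idea.}
Under the null, \(\sum_iw_i\) is asymptotically standard normal, and \(\phi_n\) asymptotically agrees with \(\ind\{\sum_iw_i>z_\alpha\}\). Thinning shifts this sum by \(-\delta\). Under any \(P\), thinning tilts each retained observation slightly. The bound on \(\sum_iw_i^2\) holds for every sample, so the total tilt is asymptotically no more detectable than a normal shift of \(\delta\). See Appendix~\ref{app:iid}.

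\medskip

The one-sided test of a normal mean shows that the bound is again sharp. Finitely many tests can each thin the same sample. Thus the second part of Corollary~\ref{cor:cost}, with \(t=1\), carries over to tests satisfying the hypotheses of Theorem~\ref{thm:iid}, with \(o(n)\) additional observations and an error \(o(1)\) uniform in \(P\).

\subsection{Why the condition is needed}

Let \(P_0\) be uniform on \([0,1]\), and reject when \(\max_iX_i\le\alpha^{1/n}\). Here a single large observation is decisive. For \(x\in(\alpha,1]\), the power against the uniform law on \([0,(\alpha/x)^{1/n}]\) is \(x\). The likelihood ratio of \(n+o(n)\) observations is at most \(x/\alpha+o(1)\). Every test of level \(b\) therefore has power at most \((b/\alpha)x+o(1)\). At \(x=1\) this is below \(G_\delta(1)=1\).

For \(x>\alpha\), the best asymptotic guarantee over all tests is consequently \((b/\alpha)x\), which randomization attains. Over nonrandomized tests without a decisive observation, it is \(G_\delta(x)\).

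\subsection{Restoring the power of the primary test}

\begin{corollary}[Sample-size cost for two classical tests]
\label{cor:ks}
Let \(\phi_n\) be the KS or Cram\'er--von Mises test of exact size \(\alpha\in(0,1)\) for a continuous null on \(\mathbb R\). Fix \(0<b<\alpha\) and \(t\ge1\). There are randomized tests \(\psi_n\) of size \(b\), based on \(tn+o(n)\) observations, such that uniformly over all \(P\),
\[
\pi_{\psi_n}(P)\ge
\Phi\Bigl(\sqrt t\,\bigl\{\Phi^{-1}(\pi_{\phi_n}(P))+z_\alpha\bigr\}-z_b\Bigr)-o(1).
\]
\end{corollary}

\paragraph{Proof idea.}
Either the power tends to one, or the empirical process is close to a shifted Brownian bridge. In the second case Ehrhard's inequality controls the effect of increasing the sample size. Theorem~\ref{thm:iid} then lowers the level. See Appendix~\ref{app:ks}.

\section{Illustration: the cost of a secondary allocation}
\label{sec:numbers}

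Table~\ref{tab} evaluates the bounds when a fraction \(\rho\) of the level \(0.05\) is released. The entries are exact guarantees in the Gaussian model. For KS they are asymptotic guarantees, uniform over all alternatives. They hold whichever secondary diagnostics receive the budget.

\begin{table}[ht]
\centering
\caption{Cost of moving from \(\alpha=0.05\) to \(b=(1-\rho)\alpha\).}
\label{tab}
\begin{tabular}{ccccc}
\toprule
 & & \multicolumn{2}{c}{Largest power loss} & Factor \eqref{eq:t}\\
\(\rho\) & \(\delta\) & Randomization & Optimal release & for \(1-\beta=0.8\)\\
\midrule
0.0075 & 0.0036 & 0.0075 & 0.0015 & 1.003\\
0.05 & 0.0247 & 0.0500 & 0.0099 & 1.020\\
0.10 & 0.0505 & 0.1000 & 0.0202 & 1.041\\
0.20 & 0.1058 & 0.2000 & 0.0422 & 1.087\\
0.50 & 0.3151 & 0.5000 & 0.1252 & 1.270\\
\bottomrule
\end{tabular}
\end{table}

The first row is the allocation of \cite{guchenko}. About \(0.3\%\) more data restores every power above \(0.8\). That experiment has \(n=10\), so \eqref{eq:G} is only a benchmark there. Against \(\mathcal N(0.5,1)\), raising the KS threshold changed the primary rejection probability from \(0.2742\) to \(0.2731\), and the benchmark is \(0.2730\). Against \(\mathcal N(0,0.2^2)\), it changed from \(0.469\) to \(0.464\), and the benchmark is \(0.468\).

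\section{Conclusion}

The cost of an allocation depends on how the primary test gives up its budget. A higher critical value offers no uniform protection. For a simple Gaussian null, an adapted displacement lets every test pay at most what the one-sided \(z\)-test pays. Adaptive thinning achieves the same asymptotically for i.i.d.\ data and all alternatives, provided that the test has no decisive observation.

The Gaussian results extend at once to a linear nuisance space when the test depends only on the residual. They fail for general composite nulls. For the null \(\{\mathcal N(-1,1),\mathcal N(1,1)\}\) and the alternative \(\mathcal N(0,1)\), rejecting near zero gives power above the size. Yet every test of level \(b\) has power at most \(e^{1/2}b\), whereas \(\Phi(d-z_b)/b\to\infty\) as \(b\to0\) for each \(d>0\).

We have not obtained a rate in Theorem~\ref{thm:iid} or an i.i.d.\ version of the \(p\)-value theorem. The i.i.d.\ sample-size bound is proved only for the two tests in Corollary~\ref{cor:ks}. The constructions require conditional null rejection probabilities, and their efficient computation is a separate question.

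\appendix

\section{Proofs}
\label{app}

\subsection{Standard tools}

Besides basic stochastic calculus, we use three published results.

\emph{Complete class theorem} \cite{birnbaum,matthes}. For every test of \(h=0\) in the model \(\mathcal N(h,I_k)\), there is a test with a closed convex acceptance region, the same size, and at least the same power at every \(h\).

\emph{Ehrhard's inequality} \cite{ehrhard}, \cite[Section~4.2]{bogachev}. Let \(\mu\) be a Gaussian measure on a separable Banach space. If \(0<\lambda<1\) and \(A,B,C\) are convex Borel sets with \(C\supseteq\lambda A+(1-\lambda)B\) and \(0<\mu(B)<1\), then
\[
\Phi^{-1}(\mu(C))\ge\lambda\Phi^{-1}(\mu(A))+(1-\lambda)\Phi^{-1}(\mu(B)).
\]

\emph{Martingale central limit theorem} \cite[Section~3.2]{hall}. The row sums of a square-integrable martingale difference array \((y_{ni})\) converge in law to \(\mathcal N(0,1)\) under either of two conditions. The first is that \(\E\max_iy_{ni}^2\to0\) and \(\sum_iy_{ni}^2\to1\) in probability. The second is that the conditional Lindeberg condition holds and the sum of conditional variances tends to one in probability.

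We also use a form of the Neyman--Pearson lemma. For an event \(\mathcal R\), a variable \(\Lambda\ge0\), and \(\lambda>0\),
\begin{equation}
\label{eq:np}
\E[\ind_{\mathcal R}\Lambda]\ge\lambda\Pr(\mathcal R)-\E(\lambda-\Lambda)_+,
\end{equation}
with equality if \(\mathcal R=\{\Lambda<\lambda\}\). If \(\xi\) is standard normal and \(\delta>0\), then \(\E[e^{-\delta\xi-\delta^2/2};\,\xi>z]=1-\Phi(z+\delta)\). Hence
\begin{equation}
\label{eq:dual}
G_\delta(x)=\sup_{\lambda>0}\bigl\{\lambda x-\E(\lambda-e^{-\delta\xi-\delta^2/2})_+\bigr\},
\qquad 0\le x\le1 ,
\end{equation}
where the endpoint cases follow by letting \(\lambda\to0\) or \(\lambda\to\infty\).

Finally, write \(L_h(Z)=\exp(\langle h,Z\rangle-\|h\|^2/2)\), so that \(\pi_\phi(h)=\E_0[\phi L_h]\). The set of Gaussian tests is compact and metrizable in the weak-\(*\) topology of \(L^\infty\). Each map \(\phi\mapsto\pi_\phi(h)\) is continuous in that topology.

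\subsection{Proof of Theorem~\ref{thm:gauss}}
\label{app:gauss}

Let \(W=(W^j)_{j\ge0}\) be independent standard Brownian motions on \([0,1]\), with augmented filtration \((\mathcal F_s)\) and probability \(\mathbb P\).

\begin{lemma}
\label{lem:score}
Let \(\mathcal R\in\mathcal F_1\) have probability \(\alpha\in(0,1)\). There is a predictable \(\ell^2\)-valued process \(u\) with \(\int_0^1\|u_s\|^2ds=1\) almost surely such that \(N=\int_0^1\langle u_s,dW_s\rangle\) is standard normal and \(\mathcal R=\{N>z_\alpha\}\) almost surely.
\end{lemma}

\begin{proof}
By martingale representation,
\[
M_s:=\mathbb P(\mathcal R\mid\mathcal F_s)=\alpha+\int_0^s\langle H_r,dW_r\rangle .
\]
Let \(\tau\le1\) be the first time at which \(M\) reaches \(0\) or \(1\). Then \(M_\tau=\ind_{\mathcal R}\). For \(s<\tau\), define
\[
U_s=\Phi^{-1}(M_s),\qquad
\theta_s=\frac{H_s}{\Phi'(U_s)},\qquad
R_s=\exp\Bigl(-\tfrac12\int_0^s\|\theta_r\|^2dr\Bigr),\qquad
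u_s=R_s\theta_s,
\]
and put \(u_s=0\) for \(s\ge\tau\). It\^o's formula gives \(dU=\langle\theta,dW\rangle+\frac12U\|\theta\|^2ds\), and therefore \(d(RU)=\langle u,dW\rangle\). For \(s<\tau\),
\[
\int_0^s\|u_r\|^2dr=1-R_s^2,
\qquad
\int_0^s\langle u_r,dW_r\rangle=z_\alpha+R_sU_s .
\]
The first identity bounds the total energy by one. The stochastic integral thus has a finite limit \(N\) as \(s\uparrow\tau\). Meanwhile \(U_s\to+\infty\) on \(\mathcal R\), and \(U_s\to-\infty\) on its complement. It follows that \(R_s\to0\), so the total energy is exactly one. It also follows that \(N\ge z_\alpha\) on \(\mathcal R\) and \(N\le z_\alpha\) on its complement. By Novikov's criterion, \(\E e^{aN-a^2/2}=1\) for every real \(a\). Thus \(N\) is standard normal and \(\mathbb P(N=z_\alpha)=0\).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
\emph{Step 1: changing the level.} We construct a test \(\chi\) of size \(b\) with \(d_\chi\ge d_\phi\). If \(b=\alpha\), take \(\chi=\phi\). Otherwise \(\delta=z_b-z_\alpha>0\). Put \(Z=(W_1^j)_{j\ge1}\), and apply the lemma to
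\[
\mathcal R=\{\Phi(W_1^0)\le\phi(Z)\}.
\]
Let \(V=(\int_0^1u_s^j\,ds)_{j\ge1}\), so that \(\|V\|\le1\). Give each \(h\in\ell^2\) a zeroth coordinate equal to zero. For real \(a\), the energy
\[
\int_0^1\|h+au_s\|^2ds=\|h\|^2+2a\langle h,V\rangle+a^2
\]
is bounded. Novikov's criterion gives
\begin{equation}
\label{eq:novikov}
\E\bigl[L_h(Z)\,e^{aN_h-a^2/2}\bigr]=1,
\qquad N_h:=N-\langle h,V\rangle .
\end{equation}
Thus \(N_h\) is standard normal under \(d\mathbb P_h=L_h(Z)\,d\mathbb P\). Also \(\mathbb P_h(\mathcal R)=\pi_\phi(h)\).

Next, put \(d\mathbb Q=e^{-\delta N-\delta^2/2}d\mathbb P\) and \(Y=Z+\delta V\). Since \(L_h(Y)=L_h(Z)e^{\delta\langle h,V\rangle}\), we have
\begin{equation}
\label{eq:change}
L_h(Y)\,d\mathbb Q=e^{-\delta N_h-\delta^2/2}\,d\mathbb P_h .
\end{equation}
By \eqref{eq:novikov}, \(\E_{\mathbb Q}L_h(Y)=1\) for every \(h\). Hence \(Y\) has independent standard normal coordinates under \(\mathbb Q\). Define
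\[
\chi(y)=\mathbb Q(\mathcal R\mid Y=y).
\]
This test does not depend on \(h\). By \eqref{eq:change}, \eqref{eq:np} and \eqref{eq:dual},
\[
\pi_\chi(h)=\E_{\mathbb Q}[\ind_{\mathcal R}L_h(Y)]
=\E_{\mathbb P_h}\bigl[\ind_{\mathcal R}\,e^{-\delta N_h-\delta^2/2}\bigr]
\ge G_\delta(\pi_\phi(h)).
\]
At \(h=0\), the identity \(\mathcal R=\{N>z_\alpha\}\) gives \(\pi_\chi(0)=1-\Phi(z_\alpha+\delta)=b\). The last display then says that \(d_\chi\ge d_\phi\).

\emph{Step 2: changing the sample size.} The test \(\chi_k=\E_0[\chi\mid Z_1,\ldots,Z_k]\) has size \(b\). It converges to \(\chi\) in null \(L^2\), so its power converges pointwise to \(\pi_\chi\). By the complete class theorem, \(\chi_k\) is dominated by a test \(\psi_k\) of size \(b\) with a convex acceptance region in \(\mathbb R^k\). Ehrhard's inequality, applied to translates of that region, shows that \(d_{\psi_k}\) is convex.

Let \(\psi\) be a weak-\(*\) subsequential limit of \(\psi_k\). It has size \(b\), the function \(d_\psi\) is convex, and \(d_\psi\ge d_\chi\ge d_\phi\). Since \(d_\psi(0)=0\),
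\[
d_\psi(\sqrt t\,h)\ge\sqrt t\,d_\psi(h)\ge\sqrt t\,d_\phi(h),\qquad t\ge1 .
\]
This is \eqref{eq:main}. For the \(z\)-test, \(d_\phi(h)=h_1\), and the Neyman--Pearson lemma gives the last assertion.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:pvalue}}
\label{app:pvalue}

Fix \(\delta>0\), and put \(D(x)=x-G_\delta(x)\). This function is concave and vanishes at \(0\) and \(1\). Its maximum \(m=2\Phi(\delta/2)-1\le\delta/\sqrt{2\pi}\) is attained at \(\Phi(\delta/2)\). Let \(\overline D(x)=\max_{y\ge x}D(y)\). Then \(\overline D=m\) to the left of \(\Phi(\delta/2)\), and \(\overline D=D\) to the right. By concavity, \(\overline D(x)\ge m(1-x)\).

\begin{lemma}
\label{lem:withdraw}
If \(\phi\) has size \(\alpha\in(0,0.15]\), there is a test \(\psi\le\phi\) of size \(b=G_\delta(\alpha)\) with \(\pi_\psi\ge\pi_\phi-\overline D(\pi_\phi)\) everywhere.
\end{lemma}

\begin{proof}
It suffices to find \(0\le g\le\phi\) with \(\E_0g\ge D(\alpha)\) and \(\E_hg\le\overline D(\pi_\phi(h))\) for all \(h\). We can then scale \(g\) down so that \(\E_0g=D(\alpha)\), and take \(\psi=\phi-g\). By compactness, we need only consider finitely many alternatives \(h_1,\ldots,h_k\). Write \(x_j=\pi_\phi(h_j)\).

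If no such \(g\) exists, strict separation gives nonnegative numbers \(\mu_0,\ldots,\mu_k\) with
\[
\sup_{0\le g\le\phi}\Bigl\{\mu_0\E_0g-\sum_{j\ge1}\mu_j\E_{h_j}g\Bigr\}
<\mu_0D(\alpha)-\sum_{j\ge1}\mu_j\overline D(x_j).
\]
Taking \(g=0\) shows that \(\mu_0>0\), so we may assume \(\mu_0=1\). With \(\Lambda=\sum_{j\ge1}\mu_jL_{h_j}\), the supremum equals \(\E_0[\phi(1-\Lambda)_+]\). We obtain a contradiction by proving
\begin{equation}
\label{eq:goal}
D(\alpha)\le\E_0[\phi(1-\Lambda)_+]+\sum_{j\ge1}\mu_j\overline D(x_j).
\end{equation}
Let \(\phi^+=\max(\phi,\ind\{\Lambda\ge1\})\) have size \(\alpha^+\ge\alpha\) and powers \(x_j^+\ge x_j\).

Suppose first that \(\alpha^+\le1-b\). By Theorem~\ref{thm:gauss}, there is a test \(\chi\) of size \(G_\delta(\alpha^+)\) with powers at least \(G_\delta(x_j^+)\). Therefore
\begin{align*}
\sum_{j\ge1}\mu_jG_\delta(x_j^+)-G_\delta(\alpha^+)
&\le\E_0[\chi(\Lambda-1)]\le\E_0(\Lambda-1)_+\\
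&=\sum_{j\ge1}\mu_jx_j^+-\alpha^++\E_0[\phi(1-\Lambda)_+].
\end{align*}
Rearranging gives \(D(\alpha^+)\le\E_0[\phi(1-\Lambda)_+]+\sum_{j\ge1}\mu_jD(x_j^+)\). Now \(D(x_j^+)\le\overline D(x_j)\). Also \(D(1-b)=\alpha-b=D(\alpha)\), so concavity gives \(D(\alpha^+)\ge D(\alpha)\). This proves \eqref{eq:goal} in the first case.

Suppose next that \(\alpha^+>1-b\). Then
\[
\sum_{j\ge1}\mu_j\overline D(x_j)\ge m\,\E_0[(1-\phi)\Lambda]
\ge m(\alpha^+-\alpha)\ge0.7\,m .
\]
Since \(\alpha\le0.15\) implies \(z_\alpha>1\),
\[
D(\alpha)=\int_0^\delta\Phi'(z_\alpha+s)\,ds
\le e^{-1/2}\int_0^\delta\Phi'(s)\,ds\le e^{-1/2}m<0.7\,m .
\]
Thus \eqref{eq:goal} holds in this case too.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pvalue}]
Apply the lemma repeatedly with step \(\delta=2^{-k}\). This gives tests \(\psi_s^k\), indexed by the nonnegative multiples \(s\) of \(2^{-k}\), that decrease in \(s\), start at \(\phi\), and have sizes \(G_s(\alpha)\). Their power loss relative to \(\phi\) is at most \(s/\sqrt{2\pi}\).

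If \(G_s(\pi_\phi(h))\ge1/2\), the power of \(\psi_s^k\) at \(h\) is at least \(G_s(\pi_\phi(h))\). Indeed, by induction the preceding power \(x\) satisfies
\[
x\ge G_{s-\delta}(\pi_\phi(h))\ge\Phi(\delta).
\]
Hence \(\overline D(x)=D(x)\), and the next power is at least \(G_\delta(x)\).

A diagonal weak-\(*\) limit gives tests \(\psi_s\) with the same properties for all dyadic \(s\ge0\). After a change on a null set, they decrease pointwise and \(\psi_0=\phi\). Let \(U\) be an independent uniform variable. If \(U\le\phi(Z)\), set
\[
S=\sup\{s\text{ dyadic}:U\le\psi_s(Z)\},\qquad p=1-\Phi(z_\alpha+S).
\]
Otherwise draw \(p\) uniformly from \((\alpha,1]\). For \(b<\alpha\), the probability \(\Pr_h(p\le b)\) is the limit of \(\pi_{\psi_s}(h)\) as \(s\uparrow z_b-z_\alpha\). At \(h=0\) this limit is \(b\), so \(p\) is uniform. The bounds \eqref{eq:p1} and \eqref{eq:p2} follow by continuity of \(G_s\) in \(s\).
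\end{proof}

\subsection{Proof of Proposition~\ref{prop:suff}}
\label{app:suff}

\begin{proof}
Let \(\phi_n'=\ind\{T_n'>c_n\}\) have null martingale \(M_i'\). Since there is no limiting atom at \(c\), we have \(\E_0|\phi_n-\phi_n'|\to0\). Doob's maximal inequality gives \(\max_i|M_i-M_i'|\to0\) in probability.

Let \(X^{(i)}\) be the sample with its \(i\)th observation independently redrawn from \(P_0\). Then
\begin{align*}
|M_i'-M_{i-1}'|
&=\bigl|\E_0[\phi_n'(X)-\phi_n'(X^{(i)})\mid X_1,\ldots,X_i]\bigr|\\
&\le\Pr\nolimits_0\bigl(|T_n'-c_n|\le\eta_n\mid X_1,\ldots,X_i\bigr).
\end{align*}
The right side is a nonnegative martingale in \(i\) whose mean tends to zero. A second application of Doob's inequality finishes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:iid}}
\label{app:iid}

\begin{proof}
We suppress most indices \(n\). The functions \(M_i\), and all scores below, are defined at every sample point. No absolute continuity of \(P\) is therefore needed. Steps 1 and 2 take place under the null.

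\emph{Step 1: a normal score for the primary test.} Fix \(A>|z_\alpha|+1\). Let \(U_i=\Phi^{-1}(M_i)\) and \(\tau=\min\{i:|U_i|\ge A\}\). Since \(M_n=\phi_n\in\{0,1\}\), we have \(\tau\le n\). Put \(\theta_i=(M_i-M_{i-1})/\Phi'(U_{i-1})\) for \(i\le\tau\), and \(\theta_i=0\) otherwise. Define
\[
R_i=\exp\Bigl(-\tfrac12\sum_{j\le i}\theta_j^2\Bigr),\qquad
v_i=R_{i-1}\theta_i,\qquad N=\sum_iv_i,\qquad
\theta^*=\max_i|\theta_i| .
\]
The \(v_i\) are martingale differences. By \eqref{eq:nodec} and boundedness, \(\E(\theta^*)^2\to0\). Also \(\E\sum_i\theta_i^2\le\Phi'(A)^{-2}\). Hence \(\sum_i|\theta_i|^3\to0\) in probability.

With probability tending to one, all increments of \(M\) are at most \(\Phi(-A)/2\) in absolute value. On that event \(M_0,\ldots,M_\tau\) stay in a fixed compact subset of \((0,1)\). Taylor's formula then gives, for \(i\le\tau\),
\[
U_i=U_{i-1}+\theta_i+\tfrac12U_{i-1}\theta_i^2+O_A(|\theta_i|^3),
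\qquad
R_iU_i-R_{i-1}U_{i-1}=v_i+O_A(|\theta_i|^3).
\]
Moreover, \(R_{i-1}^2-R_i^2=v_i^2+O(\theta_i^4)\) and \(U_0\to-z_\alpha\). Summing yields
\begin{equation}
\label{eq:disc}
N=z_\alpha+R_\tau U_\tau+o_p(1),
\qquad
\sum_iv_i^2=1-R_\tau^2+o_p(1).
\end{equation}
The inequality \(x\le(1+x)(1-e^{-x})\), valid for \(x\ge0\), also gives the pathwise bound
\begin{equation}
\label{eq:pathwise}
\sum_iv_i^2\le1+(\theta^*)^2 .
\end{equation}

Now let \(A=A_n\to\infty\) so slowly that \eqref{eq:disc} and \(\E(\theta^*)^2\to0\) remain true. By \eqref{eq:pathwise}, \(\E N^2\le1+o(1)\). Since \(|U_\tau|\ge A_n\), the first relation in \eqref{eq:disc} forces \(R_\tau\to0\) in probability. Thus \(\sum_iv_i^2\to1\) in probability, and \(N\) is asymptotically standard normal.

Because \(M_\tau\) is the conditional rejection probability at time \(\tau\), the test \(\phi_n\) differs from \(\ind\{U_\tau>0\}\) with probability at most \(\Phi(-A_n)\). By \eqref{eq:disc} and continuity of the normal law,
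\begin{equation}
\label{eq:agree}
\Pr\nolimits_0\bigl(\phi_n\ne\ind\{N>z_\alpha\}\bigr)\longrightarrow0 .
\end{equation}

\emph{Step 2: bounds that hold for every sample.} Choose \(\varepsilon=\varepsilon_n\in(0,1]\) with \(\varepsilon\to0\) and \(\Pr_0(\theta^*>\varepsilon)\to0\). Define recursively
\[
w_i=v_i\,\ind\{|v_i|\le\varepsilon\}\,\ind\Bigl\{\sum_{j<i}w_j^2\le1+\varepsilon\Bigr\}.
\]
For every sample,
\begin{equation}
\label{eq:bounds}
|w_i|\le\varepsilon,\qquad\sum_iw_i^2\le1+2\varepsilon .
\end{equation}
On \(\{\theta^*\le\varepsilon\}\), all the indicators equal one by \eqref{eq:pathwise}, so \(w_i=v_i\) for all \(i\).

Write \(\E_{i-1}\) for conditional expectation given the first \(i-1\) observations. Let \(\sigma\) be the first \(i\) with \(|v_i|>\varepsilon\), or \(n\) if there is none. On \(\{\theta^*\le\varepsilon\}\), the identity \(\E_{i-1}v_i=0\) gives
\[
\sum_i|\E_{i-1}w_i|\le\sum_{i\le\sigma}\E_{i-1}\bigl[|v_i|\ind\{|v_i|>\varepsilon\}\bigr].
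\]
The expectation of the right side is \(\E[|v_\sigma|\ind\{|v_\sigma|>\varepsilon\}]\le\E\theta^*\). Consequently, under the null,
\begin{equation}
\label{eq:comp}
\sum_i|\E_{i-1}w_i|\longrightarrow0\quad\text{in probability.}
\end{equation}

\emph{Step 3: the thinned sample.} Fix any sequence of distributions \(P=P_n\). From now on, expectations refer to \(P^{\otimes n}\). With an unlimited supply of observations, rule \eqref{eq:thin} is rejection sampling. The retained sample has density
\[
\Lambda=\prod_{i=1}^n\frac{e^{-\delta w_i}}{\E_{i-1}e^{-\delta w_i}}
\]
with respect to \(P^{\otimes n}\). Each candidate is retained with probability at least \(e^{-2\delta\varepsilon}\), so the expected number discarded is at most \(n(e^{2\delta\varepsilon}-1)\).

Take \(k_n=\lceil n\sqrt\varepsilon\rceil\), and accept the null if the \(n+k_n\) observations run out. By Markov's inequality this has probability \(O(\sqrt\varepsilon)\), uniformly in \(P\). The rejection probability of the procedure is therefore \(\E[\phi_n\Lambda]+o(1)\).

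Put \(N_P=\sum_i(w_i-\E_{i-1}w_i)\) and \(V_P=\sum_i\operatorname{Var}_{i-1}(w_i)\). By \eqref{eq:bounds},
\begin{equation}
\label{eq:loglr}
\log\Lambda=-\delta N_P-\tfrac12\delta^2V_P\,(1+O(\varepsilon)),
\end{equation}
and
\begin{equation}
\label{eq:qv}
\E\Bigl\{\sum_i(w_i^2-\E_{i-1}w_i^2)\Bigr\}^2\le\E\sum_iw_i^4\le3\varepsilon^2 .
\end{equation}
In particular, \(V_P\le\sum_i\E_{i-1}w_i^2\le1+o_p(1)\).

\emph{Step 4: size.} For \(P=P_0\), Steps 1 and 2 and \eqref{eq:qv} give \(N_P=N+o_p(1)\) and \(V_P=1+o_p(1)\). Thus \(\Lambda=\exp(-\delta N-\delta^2/2+o_p(1))\). These variables and their distributional limit have mean one, so they are uniformly integrable. By \eqref{eq:agree},
\[
\E_0[\phi_n\Lambda]\longrightarrow1-\Phi(z_\alpha+\delta)=b .
\]

\emph{Step 5: power.} For general \(P_n\), put \(r^2=(1-V_P)_+\) with \(r\ge0\). Let \(\xi_1,\ldots,\xi_n\) be independent standard normal variables, independent of the sample. Append the increments \(r\xi_j/\sqrt n\) to the martingale \(N_P\), and call the total \(N'\). Its conditional variances sum to \(\max(V_P,1)\), which tends to one in probability. The original increments are bounded by \(2\varepsilon\), and the new ones are conditionally normal with variance at most \(1/n\). The conditional Lindeberg condition holds, so \(N'\) is asymptotically standard normal.

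Set \(\Lambda'=\Lambda\exp\{-\delta(N'-N_P)-\delta^2r^2/2\}\). The new factor has conditional mean one, so \(\E[\phi_n\Lambda']=\E[\phi_n\Lambda]\). By \eqref{eq:loglr}, \(\log\Lambda'=-\delta N'-\delta^2/2+o_p(1)\).

Along any subsequence on which \(\pi_{\phi_n}(P_n)\to x\), apply \eqref{eq:np} to \(\Lambda'\). The function \(y\mapsto(\lambda-y)_+\) is bounded and continuous on \([0,\infty)\). We may therefore pass to the limit for each \(\lambda\) and use \eqref{eq:dual} to obtain
\[
\liminf\E[\phi_n\Lambda]\ge G_\delta(x).
\]
The sequence \(P_n\) was arbitrary and \(G_\delta\) is continuous, so the bound is uniform in \(P\). Finally, mix the procedure with the constant test \(0\) or \(1\) to make its size exactly \(b\). By Step 4 the mixing weight tends to zero, which changes every power by \(o(1)\).
\end{proof}

\subsection{Proof of Corollary~\ref{cor:ks}}
\label{app:ks}

\begin{proof}
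Both tests satisfy \eqref{eq:nodec}, so the case \(t=1\) is Theorem~\ref{thm:iid}. Let \(s=\sqrt t>1\) and \(n'=\lceil tn\rceil\). It suffices to prove, uniformly in \(P\), that
\begin{equation}
\label{eq:grow}
\pi_{\phi_{n'}}(P)\ge\Phi\bigl(s\{\Phi^{-1}(\pi_{\phi_n}(P))+z_\alpha\}-z_\alpha\bigr)-o(1).
\end{equation}
The corollary then follows from Theorem~\ref{thm:iid} applied to \(\phi_{n'}\) and the uniform continuity of \(G_\delta\).

Take any sequence \(P_n\). Let \(F_0\) be the null distribution function, let \(H_n\) be the distribution function of \(F_0(X_1)\), and put \(h_n(y)=\sqrt n(H_n(y)-y)\). The test \(\phi_n\) rejects when a statistic distributed as \(\|\mathbb U_n\circ H_n+h_n\|\) exceeds \(c_n\). Here \(\mathbb U_n\) is the uniform empirical process, and the norm is the supremum or \(L^2\) norm on \([0,1]\). Moreover, \(c_n\to c\), where \(\Pr(\|\mathbb B\|\le c)=1-\alpha\) for a Brownian bridge \(\mathbb B\).

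Pass to a subsequence on which the powers at \(n\) and \(n'\) converge to \(x\) and \(x'\), and on which \(\|h_n\|\) either diverges or is bounded. In the first case \(x'=1\), and there is nothing to prove. In the second case \(H_n\) tends to the identity in norm, and hence uniformly by monotonicity. Donsker's theorem then gives, for every small \(\eta>0\),
\[
\limsup\Pr(\|\mathbb B+h_n\|\le c-\eta)\le1-x,
\qquad
\liminf\Pr(\|\mathbb B+sh_n\|\le c+\eta)\ge1-x' .
\]
Put \(\eta'=\eta(s+1)/(s-1)\). By the triangle inequality, as subsets of \(C[0,1]\),
\[
\tfrac1s\{f:\|f+sh_n\|\le c+\eta\}+\bigl(1-\tfrac1s\bigr)\{f:\|f\|\le c-\eta'\}
\subseteq\{f:\|f+h_n\|\le c-\eta\}.
\]
Apply Ehrhard's inequality to the law of \(\mathbb B\). Letting \(n\to\infty\) and then \(\eta\downarrow0\) gives, in the extended reals,
\[
\Phi^{-1}(1-x)\ge\tfrac1s\Phi^{-1}(1-x')+\bigl(1-\tfrac1s\bigr)z_\alpha .
\]
Equivalently, \(x'\ge\Phi(s\{\Phi^{-1}(x)+z_\alpha\}-z_\alpha)\). The right side is continuous in \(x\in[0,1]\), and \(P_n\) was arbitrary. This proves \eqref{eq:grow}.
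\end{proof}

\end{document}
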